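\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\pn}[1]{N^{\rm prox}_{#1}}
\newcommand{\TC}[1]{T^{\rm C}_{#1}}
\newcommand{\TM}{\mathcal T}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ox}{\overline x}
\newcommand{\oth}{\overline\theta}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\delta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
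\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Linear Convergence of the Douglas--Rachford Method\\
for Asymptotically Star-Shaped Sets in a Curved Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Phan proved that the Douglas--Rachford method converges locally with $R$-linear rate
for two superregular sets that are transversal within their affine hull. We weaken
both hypotheses. The affine hull may be replaced by a $C^{1,1}$ manifold containing
the sets. Superregularity, which makes all blow-ups of a set convex, may be replaced
by the requirement that the blow-ups of the two sets have a common star center. This
covers sparsity, complementarity and rank constraints at their singular points,
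however small the angle of intersection is. The proof rests on a necessary and
sufficient blow-up criterion, which also gives a smaller rate in Phan's setting.
Examples show that neither new hypothesis can be omitted, and that $C^{1,1}$ cannot
be lowered to $C^{1,\alpha}$.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49M27, 65K10; Secondary 47H09, 49J52, 49J53, 90C26.}

%=====================================================================
\section{Introduction}

Let $X$ be a Euclidean space of finite dimension, and let $A,B\subseteq X$ be closed.
We are concerned with the problem
\begin{equation}\label{e:feas}
\text{find } x\in A\cap B.
\end{equation}
Write $d_S$ for the distance to a closed set $S$, and $P_S$ for the (set-valued)
nearest point map. The \emph{Douglas--Rachford operator} of the pair $(A,B)$ is
\begin{equation}
Tx:=\menge{x+b-a}{a\in P_Ax,\ b\in P_B(2a-x)},
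\end{equation}
and a \emph{DR sequence} is a sequence with $x_{n+1}\in Tx_n$ for all $n\in\NN$.
Convergence to $\ox$ is \emph{$R$-linear with rate} $\kappa<1$ if
$\|x_n-\ox\|=O(\kappa^n)$.

The convergence theory for convex sets goes back to Lions and Mercier \cite{LM79}.
For nonconvex sets, Hesse and Luke \cite{HL13} obtained a local linear rate when one
set is affine and the other is superregular. Phan
\cite[Theorems~4.3 and~4.7]{Phan16} removed the affine set and proved the following.
\emph{If $A$ and $B$ are superregular at $w\in A\cap B$, and if
$N_A(w)\cap(-N_B(w))\cap(L-w)=\{0\}$ for $L:=\aff(A\cup B)$, then every DR sequence
with $P_Lx_0$ close to $w$ converges $R$-linearly to a fixed point $\ox$, and
$P_A\ox=P_B\ox$ is a solution of \eqref{e:feas}.}

Dao and Phan \cite{DP19,DP18} refined the rate and treated relaxed and cyclic
variants, again for superregular sets. Luke, Thao and Tam \cite{LTT18} gave an
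abstract theory based on almost averagedness and metric subregularity. Further error
bound approaches are found in \cite{PVZ21} for convex data and in \cite{LYCM26} for
ADMM with prox-regular data. Beyond superregularity, Bauschke and Noll \cite{BN14}
proved local convergence for finite unions of convex sets, and Hesse, Luke and Neumann
\cite{HLN14} proved a local linear rate for sparse affine feasibility. For alternating
projections, Drusvyatskiy, Ioffe and Lewis \cite{DIL15} showed that transversality
needs no support from set regularity. For DR it does (Example~\ref{ex:par}).

Let $M$ be a $C^{1,1}$ manifold that contains $A\cup B$ near $w$. We call $\{A,B\}$
\emph{$M$-regular} at $w$ if $N_A(w)\cap(-N_B(w))$ contains no nonzero vector tangent
to $M$. A \emph{blow-up} of $A$ at $w$ is a nonempty limit of sets $(A-c_j)/t_j$ with
$c_j\to w$ and $t_j\to0^+$. Our results are as follows.
\begin{enumerate}[label=(R\arabic*)]
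\item\label{R1} If $\{A,B\}$ is $M$-regular at $w$, and any two simultaneous blow-ups
of $A$ and $B$ at $w$ have a common star center, then DR converges locally with
$R$-linear rate to a fixed point $\ox$, and $P_A\ox=P_B\ox$ solves \eqref{e:feas}
(Theorem~\ref{t:m1}).
\item\label{R2} If $\{A,B\}$ is $M$-regular and both sets are superregular at $w$,
then every $\kappa\in\big((2-\oth^{\,2})^{-1/2},1\big)$ is a valid rate, where $\oth$
is the cosine of the angle between the normal cones within $M$ (Theorem~\ref{t:m2}).
\item\label{R3} If $N_B(w)$ lies in a ray, as it does for one nondegenerate smooth
inequality, then transversality gives local $R$-linear convergence for \emph{every}
closed set $A$ (Theorem~\ref{t:m3}).
\end{enumerate}

We add a few comments.
\begin{enumerate}
\item Phan's theorem is the case of \ref{R1} in which $M=L$ and the sets are
superregular (Remark~\ref{r:phan}). In that case \ref{R2} improves his rate
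(Remark~\ref{r:rate}).
\item The gain in \ref{R1} is strict in both hypotheses (Example~\ref{ex:sphere}).
For instance, take a rank constraint and smooth equations with almost any right-hand
side. Then DR converges linearly near every solution, including the rank-deficient
ones (Example~\ref{ex:rank}).
\item The proof in \cite{Phan16} compares one DR step with the nearest solution.
Here the comparison point is a star center. It changes with the scale and may be far
from the nearest solution, so progress is guaranteed only over several steps.
\item All three results follow from a criterion that is necessary and sufficient for
arbitrary closed $M$-regular sets (Theorem~\ref{t:crit}). Its proof is a blow-up and
compactness argument, a device borrowed from the regularity theory of minimal surfaces
and elliptic equations. The rates in \ref{R1} and \ref{R3} are therefore uniform near
$w$, but not explicit.
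\item $M$-regularity is the curved version of the affine conditions in
\cite{Phan16,DP18}. For alternating projections, nontransversal intersections of
smooth manifolds were treated in \cite{AC13,DIL15}.
\end{enumerate}

Section~\ref{s:pre} collects the geometric tools. Section~\ref{s:red} reduces the
convergence question to blow-ups, Section~\ref{s:main} proves \ref{R1}--\ref{R3}, and
Section~\ref{s:ex} gives applications and counterexamples.

\medskip\noindent{\bf Notation:} We follow \cite{RW98}. The closed ball with center
$w$ and radius $\dd$ is $\ball_\dd(w)$, the polar of a cone $K$ is $K^\circ$, and
$t^+:=\max\{t,0\}$. Cones contain $0$ and need not be convex. Limits of sets are taken
in the sense of Painlev\'e and Kuratowski.

%=====================================================================
\section{Preliminary results}\label{s:pre}

\subsection{Normal cones and regularity relative to a manifold}

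Let $S$ be closed and $s\in S$. The \emph{proximal normal cone} is
$\pn{S}(s):=\RR_+(P_S^{-1}s-s)$. A vector $u$ belongs to it if and only if there is
$\sigma$ with $\scal{u}{s'-s}\le\sigma\|s'-s\|^2$ for all $s'\in S$ near $s$
\cite[Proposition~1.1.5]{CLSW98}. The \emph{limiting normal cone} $N_S(s)$ consists of
the limits of proximal normals at points $s_j\to s$. The \emph{Clarke tangent cone}
$\TC{S}(s)$ consists of those $v$ with the following property: whenever
$S\ni s_j\to s$ and $t_j\to0^+$, there are $v_j\to v$ with $s_j+t_jv_j\in S$.

\begin{fact}\label{f:rw}{\rm(\cite[Theorems~6.28, 4.18 and~6.42]{RW98})}
\begin{enumerate}
\item\label{f:polar} $\TC{S}(s)=N_S(s)^\circ$. In particular, this cone is closed and
convex.
\item\label{f:sub} Every sequence of subsets of $X$ has a subsequence that converges
to a closed, possibly empty, set.
\item\label{f:sum} If $D,E$ are closed and convex, $c\in D\cap E$, and
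$N_D(c)\cap(-N_E(c))=\{0\}$, then $N_{D\cap E}(c)=N_D(c)+N_E(c)$.
\end{enumerate}
\end{fact}

From now on, $w\in A\cap B$, and $M$ is a $C^{1,1}$ submanifold of $X$ that contains
all points of $A\cup B$ near $w$. The choices $M=X$ and $M=\aff(A\cup B)$ are always
available. Let $\TM_y$ be the tangent space of $M$ at $y$, and let $\Pi_y$ be the
orthogonal projector onto $\TM_y$. Near $w$, $M$ is the graph of a map with Lipschitz
derivative. So we can fix $\dd_0>0$ and $\Lambda\ge1$ such that
$(A\cup B)\cap\ball_{\dd_0}(w)\subseteq M$ and, for all
$y,y'\in M\cap\ball_{\dd_0}(w)$,
\begin{equation}\label{e:M}
\|\Pi_y-\Pi_{y'}\|\le\Lambda\|y-y'\|
\quad\text{and}\quad
\|(\Id-\Pi_y)(y'-y)\|\le\Lambda\|y'-y\|^2 .
\end{equation}
Let $S\in\{A,B\}$, and let $s\in S$ with $\|s-w\|<\dd_0$. The second inequality and
the above description of proximal normals give
\begin{equation}\label{e:tang}
\TM_s^\perp\subseteq\pn{S}(s)
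\quad\text{and}\quad
\Pi_s\pn{S}(s)\subseteq\pn{S}(s).
\end{equation}

\begin{definition}[$M$-regularity]
The system $\{A,B\}$ is \emph{$M$-regular} at $w$ if
\begin{equation}
N_A(w)\cap(-N_B(w))\cap\TM_w=\{0\}.
\end{equation}
\end{definition}

For $M=X$ this is strong regularity (transversality). For $M=\aff(A\cup B)$ it is the
affine-hull regularity of \cite{Phan16}. The next lemma says that a small
displacement normal to $M$ hardly affects the projections onto $A$ and $B$. The size
of the displacement is not compared with $\|z\|$.

\begin{lemma}\label{l:proj}
Let $S\in\{A,B\}$, $y\in M\cap\ball_{\dd_0}(w)$, $z\in X$, and $v\in\TM_y^\perp$ with
$e:=2\Lambda\|v\|\le\frac12$. Let $s,s'\in S\cap\ball_{\dd_0}(w)$ with
$s\in P_S(y+z+v)$. Then
\begin{align}
\|s-y-z\|^2-e\|s-y\|^2&\le\|s'-y-z\|^2+e\|s'-y\|^2,\label{e:proj1}\\
\|s-y\|&\le2\|s'-y\|+4\|z\|.\label{e:proj2}
\end{align}
\end{lemma}

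\begin{proof}
Expanding $\|s-y-z-v\|^2\le\|s'-y-z-v\|^2$ gives
\[
\|s-y-z\|^2-2\scal{v}{s-y}\le\|s'-y-z\|^2-2\scal{v}{s'-y}.
\]
By \eqref{e:M}, $2|\scal{v}{s-y}|\le e\|s-y\|^2$, and likewise for $s'$. This proves
\eqref{e:proj1}. Put $\gamma:=\|s-y\|$, $\gamma':=\|s'-y\|$ and $\zeta:=\|z\|$. Then
\eqref{e:proj1} implies
$\frac12\gamma^2-2\gamma\zeta\le\frac32\gamma'^2+2\gamma'\zeta$. Hence
$(\gamma-2\zeta)^2\le3\gamma'^2+4\gamma'\zeta+4\zeta^2\le(2\gamma'+2\zeta)^2$, and
\eqref{e:proj2} follows.
\end{proof}

\subsection{Blow-ups and star-regularity}

A point $c\in D$ is a \emph{star center} of $D$ if $[c,d]\subseteq D$ for every
$d\in D$. A set that has one is \emph{star-shaped}.

\begin{definition}[star-regularity]\label{d:star}
Let $c_j\to w$ and $t_j\to0^+$. If $(A-c_j)/t_j\to D\ne\varnothing$, we call $D$ a
\emph{blow-up} of $A$ at $w$. If also $(B-c_j)/t_j\to E\neq\varnothing$, we call
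$(D,E)$ a \emph{blow-up pair} at $w$.

The set $A$ is \emph{star-regular} at $w$ if all its blow-ups at $w$ are star-shaped.
The system $\{A,B\}$ is \emph{jointly star-regular} at $w$ if the two sets of every
blow-up pair at $w$ have a common star center.
\end{definition}

Recall from \cite{LLM09} that $A$ is \emph{superregular} at $w$ if for every $\ve>0$
there is $\dd>0$ such that
\begin{equation}\label{e:super}
a,a'\in A\cap\ball_\dd(w),\ u\in\pn{A}(a)
\quad\Longrightarrow\quad
\scal{u}{a'-a}\le\ve\|u\|\,\|a'-a\|.
\end{equation}
Letting $a\to w$ in \eqref{e:super} shows that every limiting normal at $w$ is a
regular (Fr\'echet) normal. So $N_A(w)$ is then a closed convex cone, and
$N_A(w)=\TC{A}(w)^\circ$ by Fact~\ref{f:rw}\ref{f:polar}.

\begin{lemma}\label{l:blow}
Let $D$ be a blow-up of $A$ at $w$.
\begin{enumerate}
\item\label{l:conv} If $A$ is superregular at $w$, then $D$ is convex.
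\item\label{l:rec} $D+\TC{A}(w)\subseteq D$. If $c$ is a star center of $D$ and
$v\in\TC{A}(w)$, then $c+v$ is a star center of $D$.
\item\label{l:flat} If $(D,E)$ is a blow-up pair at $w$, then $y'-y\in\TM_w$ for all
$y,y'\in D\cup E$.
\item\label{l:diff} If a $C^1$ diffeomorphism $\Phi$ carries $A$ near $w$ onto a
closed set $A'$ near $\Phi(w)$, then $(A'-\Phi(c_j))/t_j\to\Phi'(w)D$. In particular,
star-regularity is invariant under $C^1$ diffeomorphisms.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d,d'\in D$ and $\lambda\in[0,1]$. Choose $a_j,a_j'\in A$ with
$(a_j-c_j)/t_j\to d$ and $(a_j'-c_j)/t_j\to d'$. Both sequences tend to $w$.

\ref{l:conv}: Let $z_j:=(1-\lambda)a_j+\lambda a_j'$, $s_j\in P_Az_j$ and
$u_j:=z_j-s_j$. Then $s_j\to w$, and $s_j$ is within $2\|a_j-a_j'\|$ of both $a_j$ and
$a_j'$. Given $\ve>0$, \eqref{e:super} gives for large $j$
\[
\|u_j\|^2=(1-\lambda)\scal{u_j}{a_j-s_j}+\lambda\scal{u_j}{a_j'-s_j}
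\le2\ve\|u_j\|\,\|a_j-a_j'\|.
\]
Thus $u_j/t_j\to0$, and $(1-\lambda)d+\lambda d'=\lim(s_j-c_j)/t_j\in D$.

\ref{l:rec}: For $v\in\TC{A}(w)$, take $v_j\to v$ with $a_j+t_jv_j\in A$. Rescaling
gives $d+v\in D$. If $c$ is a star center, it follows that
$(1-\lambda)(c+v)+\lambda d=\big((1-\lambda)c+\lambda d\big)+(1-\lambda)v\in D$.

\ref{l:flat}: Take $y_j,y_j'\in A\cup B$ whose rescalings tend to $y,y'$. By
\eqref{e:M}, $\|(\Id-\Pi_{y_j})(y_j'-y_j)\|/t_j=O(t_j)$. Let $j\to\infty$.

\ref{l:diff}: The maps $z\mapsto(\Phi(c_j+t_jz)-\Phi(c_j))/t_j$ converge to $\Phi'(w)$
uniformly on bounded sets, and their inverses converge to $\Phi'(w)^{-1}$ in the same
sense.
\end{proof}

\begin{proposition}\label{p:suff}
\leavevmode
\begin{enumerate}
\item\label{p:clarke} Suppose that $A$ and $B$ are star-regular at $w$, and that
\begin{equation}\label{e:clarke}
\TM_w\subseteq\TC{A}(w)-\TC{B}(w).
\end{equation}
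Then $\{A,B\}$ is $M$-regular and jointly star-regular at $w$.
\item\label{p:super} If $A$ and $B$ are superregular and $\{A,B\}$ is $M$-regular at
$w$, then the hypotheses of \ref{p:clarke} hold.
\item\label{p:union} Let $S_1,\dots,S_m$ be closed sets that contain $w$ and are
superregular there. Suppose that every subfamily is linearly regular at $w$; that is,
there is $\mu$ such that $d_{\bigcap_{i\in I}S_i}\le\mu\max_{i\in I}d_{S_i}$ near $w$
for all nonempty $I\subseteq\{1,\dots,m\}$. If each of $A$ and $B$ is a union of some
of the $S_i$, then $\{A,B\}$ is jointly star-regular at $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:clarke}: Let $u\in N_A(w)\cap(-N_B(w))\cap\TM_w$. Write $u=v-v'$ with
$v\in\TC{A}(w)$ and $v'\in\TC{B}(w)$. By Fact~\ref{f:rw}\ref{f:polar},
$\|u\|^2=\scal{u}{v}-\scal{u}{v'}\le0$. So the system is $M$-regular.

Next, let $(D,E)$ be a blow-up pair, with star centers $d$ of $D$ and $e$ of $E$. By
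Lemma~\ref{l:blow}\ref{l:flat} and \eqref{e:clarke}, $e-d=v-v'$ for some
$v\in\TC{A}(w)$ and $v'\in\TC{B}(w)$. By Lemma~\ref{l:blow}\ref{l:rec}, the point
$d+v=e+v'$ is a star center of both sets.

\ref{p:super}: Star-regularity follows from Lemma~\ref{l:blow}\ref{l:conv}. The cone
$N:=N_A(w)\cap(-N_B(w))$ is convex, and it contains $\TM_w^\perp$ by \eqref{e:tang}.
So $u\in N$ implies $\Pi_wu\in N\cap\TM_w=\{0\}$, that is, $N=\TM_w^\perp$. Since $N$
is the polar of the convex cone $\TC{A}(w)-\TC{B}(w)$, that cone has closure $\TM_w$.
A convex set whose closure is a subspace equals that subspace.

\ref{p:union}: Let $(D,E)$ be a blow-up pair along $(c_j,t_j)$. Passing to a
subsequence, we may assume $(S_i-c_j)/t_j\to D_i$ for every $i$. Let
$I:=\{i\mid D_i\neq\varnothing\}$. Each of $D$ and $E$ is a union of sets $D_i$ with
$i\in I$, and these are convex by Lemma~\ref{l:blow}\ref{l:conv}. For $i\in I$ we have
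$d_{S_i}(c_j)=O(t_j)$. Hence there are $s_j\in\bigcap_{i\in I}S_i$ with
$\|s_j-c_j\|=O(t_j)$. A cluster point of $(s_j-c_j)/t_j$ lies in every $D_i$ with
$i\in I$, so it is a star center of $D$ and of $E$.
\end{proof}

We now describe a large class of star-regular sets. Call a closed set $S$
\emph{conical} at $s\in S$ if some $C^1$ diffeomorphism $\Phi$ with $\Phi(s)=0$
carries $S$ near $s$ onto a closed cone $K$ near $0$. Let
$\ell(K):=\menge{v}{K+\RR v=K}$ be the lineality space of $K$. If $v\in\ell(K)$ and
$S\ni s_j\to s$, then $\Phi^{-1}(\Phi(s_j)+t_jv)\in S$ for large $j$. Hence
\begin{equation}\label{e:lin}
\Phi'(s)^{-1}\ell(K)\subseteq\TC{S}(s).
\end{equation}

\begin{proposition}\label{p:conical}
Suppose that $A$ is conical or star-regular at each of its points in a neighborhood of
$w$. Then $A$ is star-regular at $w$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the class of closed cones that are conical or star-regular at each
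of their points. Both properties are preserved by $C^1$ diffeomorphisms, in particular
by dilations. So the cone in a chart of $A$ at $w$ belongs to $\mathcal K$. The same
holds for the cone in a chart of a member of $\mathcal K$ at any point. It therefore
suffices to show that every $K\in\mathcal K$ is star-regular at $0$.

We use induction on the codimension of $\ell(K)$. If it is $0$, then $K$ is the whole
space and there is nothing to prove. Let $D=\lim(K-c_j)/t_j\neq\varnothing$.
Translations along $\ell(K)$ do not change $K$, so we may assume $c_j\perp\ell(K)$. If
$c_j/t_j$ has a convergent subsequence, then $D$ is a translate of $K$, which is
star-shaped.

Otherwise $t_j':=t_j/\|c_j\|\to0$, and along a subsequence
$c_j':=c_j/\|c_j\|\to c$, a unit vector orthogonal to $\ell(K)$. We have
$(K-c_j)/t_j=(K-c_j')/t_j'$, and $c\in K$ because $D\ne\varnothing$. Thus $D$ is a
blow-up of $K$ at $c$. If $K$ is star-regular at $c$, we are done.

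If not, take a chart $\Phi$ of $K$ at $c$, with cone $K'\in\mathcal K$. By
Lemma~\ref{l:blow}\ref{l:diff}, $(K-c)/t\to Q:=\Phi'(c)^{-1}K'$ as $t\to0^+$. Clearly
$\ell(K)\subseteq\ell(Q)$. Moreover $c\in\ell(Q)$, because for $\lambda\in\RR$ and
small $t>0$,
\[
\frac{K-c}{t}+\lambda c=(1-\lambda t)\,\frac{K-c}{t}.
\]
So $\dim\ell(K')>\dim\ell(K)$. By induction $K'$ is star-regular at $0$. Hence $K$ is
star-regular at $c$ after all, and $D$ is star-shaped.
\end{proof}

%=====================================================================
\section{Reduction to blow-ups}\label{s:red}

In this section $A$ and $B$ are arbitrary closed sets, and $\{A,B\}$ is $M$-regular at
$w$. A DR sequence always comes with the chosen points $a_n\in P_Ax_n$ and
$b_n\in P_B(2a_n-x_n)$. We write
\[
p_n:=x_n-a_n,\qquad q_n:=b_n-(2a_n-x_n),\qquad r_n:=\|x_{n+1}-x_n\|.
\]
Then $p_n\in\pn{A}(a_n)$, $-q_n\in\pn{B}(b_n)$, and
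\begin{equation}\label{e:step}
x_{n+1}=a_n+q_n=b_n+p_n,\qquad r_n=\|a_n-b_n\|=\|p_n-q_n\|.
\end{equation}
Put $R:=\|x_n-w\|$. Since $w\in A\cap B$, we have $\|p_n\|\le R$ and
$\|q_n\|\le\|x_n-2p_n-w\|\le3R$. Therefore
\begin{equation}\label{e:crude}
\|a_n-w\|\le2R,\quad\|b_n-w\|\le6R,\quad r_n\le4R,\quad\|x_{n+1}-w\|\le5R.
\end{equation}

\begin{lemma}\label{l:step}
There are $\Gamma\ge1$ and $0<\dd_1\le\min\{\dd_0/30,\,1/(4\Lambda)\}$ such that
\begin{equation}
x_n\in\ball_{\dd_1}(w)\quad\Longrightarrow\quad
\|\Pi_{a_n}p_n\|\le\Gamma r_n\ \text{ and }\ r_{n+1}\le\Gamma r_n .
\end{equation}
\end{lemma}

\begin{proof}
There are $\mu>0$ and $\dd\in(0,\dd_0)$ such that
\begin{equation}\label{e:angle}
\left.\begin{aligned}
&a\in A\cap\ball_\dd(w),\quad p\in\pn{A}(a)\cap\TM_a,\\
&b\in B\cap\ball_\dd(w),\quad -q\in\pn{B}(b)\cap\TM_b
\end{aligned}\right\}
\quad\Longrightarrow\quad\|p\|\le\mu\|p-q\|.
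\end{equation}
Indeed, otherwise there are such data with $a_j,b_j\to w$, $\|p_j\|=1$ and
$p_j-q_j\to0$. A cluster point of $(p_j)$ is then a unit vector in
$N_A(w)\cap(-N_B(w))\cap\TM_w$, which is excluded.

Set $\dd_1:=\min\{\dd/30,1/(4\Lambda)\}$, and let $x_n\in\ball_{\dd_1}(w)$. By
\eqref{e:crude}, the points $a_n,b_n,a_{n+1},b_{n+1}$ lie in $\ball_\dd(w)$. Also
$\Lambda\|q_n\|\le1$, so \eqref{e:M} and \eqref{e:step} give
\[
\|\Pi_{a_n}p_n-\Pi_{b_n}q_n\|\le\|p_n-q_n\|+\Lambda\|a_n-b_n\|\,\|q_n\|\le2r_n.
\]
By \eqref{e:tang} and \eqref{e:angle}, $\|\Pi_{a_n}p_n\|\le2\mu r_n$.

Let $v:=(\Id-\Pi_{a_n})p_n$ and $z:=\Pi_{a_n}p_n+b_n-a_n$. Then
$x_{n+1}=a_n+z+v$, $\ \|z\|\le(2\mu+1)r_n$, and $2\Lambda\|v\|\le\frac12$. Inequality
\eqref{e:proj2} with $y=s'=a_n$ gives $\|a_{n+1}-a_n\|\le4\|z\|$. Consequently
$2a_{n+1}-x_{n+1}=a_n+z'-v$ with $\|z'\|\le9\|z\|$. Now \eqref{e:proj2} with $y=a_n$
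and $s'=b_n$ gives $\|b_{n+1}-a_n\|\le2r_n+36\|z\|$. So $r_{n+1}\le2r_n+40\|z\|$, and
$\Gamma:=80\mu+42$ works.
\end{proof}

\begin{definition}[tangent sequences]\label{d:tan}
For $j\in\NN$, let $(x_n^j)_{n\in\NN}$ be DR sequences with $x_0^j\to w$ and
$t_j:=r_0^j>0$. Put $v_j:=(\Id-\Pi_{a_0^j})p_0^j$ and
\[
\wt x_n^j:=\frac{x_n^j-a_0^j-v_j}{t_j},\qquad
\wt a_n^j:=\frac{a_n^j-a_0^j}{t_j},\qquad
\wt b_n^j:=\frac{b_n^j-a_0^j}{t_j}.
\]
Suppose that for every $n$ these converge to $\wt x_n,\wt a_n,\wt b_n$ as
$j\to\infty$. Then $(\wt x_n)_{n\in\NN}$ is called a \emph{tangent sequence} at $w$.
Its step lengths are $\wt r_n:=\|\wt x_{n+1}-\wt x_n\|=\lim_jr_n^j/r_0^j$.
\end{definition}

\begin{lemma}\label{l:tan}
Every family of DR sequences with $x_0^j\to w$ and $r_0^j>0$ has a subsequence that
defines a tangent sequence. Every tangent sequence is a DR sequence, with chosen
points $\wt a_n$ and $\wt b_n$, for some blow-up pair $(D,E)$ at $w$. The sets $D,E$
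and the sequence lie in $\TM_w$.
\end{lemma}

\begin{proof}
By \eqref{e:crude}, $t_j\to0$ and $v_j\to0$, and $a_n^j,b_n^j\to w$ for each fixed
$n$. The set $(A-a_0^j)/t_j$ contains $0$, and $(B-a_0^j)/t_j$ contains the unit
vector $\wt b_0^j$. By Fact~\ref{f:rw}\ref{f:sub}, along a subsequence these sets
converge to a blow-up pair $(D,E)$ with $0\in D$. Lemma~\ref{l:blow}\ref{l:flat} gives
$D\cup E\subseteq\TM_w$. By Lemma~\ref{l:step}, the vectors
$\wt x_0^j=\Pi_{a_0^j}p_0^j/t_j$ are bounded. Along a further subsequence they
converge to some $\wt x_0\in\TM_w$.

Suppose that $\wt x_n^j\to\wt x_n$. For large $j$, apply Lemma~\ref{l:proj} with
$S=A$, $y=a_0^j$, $z=t_j\wt x_n^j$, $v=v_j$ and $s=a_n^j$. Inequality \eqref{e:proj2}
with $s'=a_0^j$ shows that $(\wt a_n^j)_j$ is bounded. Along a subsequence it
converges to some $\wt a_n\in D$. Given $d\in D$, choose $s_j'\in A$ with
$(s_j'-a_0^j)/t_j\to d$. Divide \eqref{e:proj1} by $t_j^2$ and let $j\to\infty$. Since
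$v_j\to0$, we get $\|\wt a_n-\wt x_n\|\le\|d-\wt x_n\|$. Thus
$\wt a_n\in P_D\wt x_n$.

Next, $2a_n^j-x_n^j=a_0^j+t_j(2\wt a_n^j-\wt x_n^j)-v_j$. Repeat the argument with
$S=B$ and $v=-v_j$, using $s'=b_0^j$ for boundedness. Along a subsequence it gives
$\wt b_n^j\to\wt b_n\in P_E(2\wt a_n-\wt x_n)$. Hence
$\wt x_{n+1}^j=\wt x_n^j+\wt b_n^j-\wt a_n^j$ converges to
$\wt x_n+\wt b_n-\wt a_n$. Induction on $n$ and a diagonal choice of subsequences give
the first claim. If the limits in Definition~\ref{d:tan} already exist, passing to
subsequences does not change them. This gives the remaining claims.
\end{proof}

We say that DR is \emph{uniformly linearly convergent at $w$ with rate}
$\kappa\in(0,1)$ if there are $\dd>0$ and $C$ such that every DR sequence with
$x_0\in\ball_\dd(w)$ satisfies
\begin{equation}\label{e:unif}
\forall n\in\NN:\quad r_n\le C\kappa^nr_0 .
\end{equation}

\begin{theorem}[blow-up criterion]\label{t:crit}
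Let $\{A,B\}$ be $M$-regular at $w$.
\begin{enumerate}
\item\label{c:iff} DR is uniformly linearly convergent at $w$, with some rate, if and
only if $\inf_n\wt r_n=0$ for every tangent sequence at $w$.
\item\label{c:rate} Let $\kappa\in(0,1)$. If every tangent sequence has
$\wt r_n<\kappa^n$ for some $n\ge1$, then DR is uniformly linearly convergent at $w$
with rate $\kappa$.
\item\label{c:lim} Suppose that \eqref{e:unif} holds for all $x_0$ near $w$. Then every
DR sequence that starts close enough to $w$ has a limit $\ox$, and there is
$c\in A\cap B$ with
\begin{gather*}
T\ox=\{\ox\},\qquad P_A\ox=P_B\ox=\{c\},\qquad\ox-c\in\TM_c^\perp,\\
\|x_n-\ox\|\le\tfrac{C}{1-\kappa}\,\kappa^nr_0,\qquad\|a_n-c\|\le4\|x_n-\ox\|.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{c:iff} and \ref{c:rate}: If \eqref{e:unif} holds, then $\wt r_n\le C\kappa^n$ for
every tangent sequence. This proves necessity in \ref{c:iff}.

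For sufficiency in \ref{c:iff} put $\gamma_n:=\frac12$, and for \ref{c:rate} put
$\gamma_n:=\kappa^n$. In both cases every tangent sequence has $\wt r_n<\gamma_n$ for
some $n\geq1$. We claim that there are $N\ge1$ and $\dd>0$ such that every DR sequence
with $x_0\in\ball_\dd(w)$ has $r_n\le\gamma_nr_0$ for some $n\in\{1,\dots,N\}$.

If not, then for every $j\geq1$ there is a DR sequence with
$\|x_0^j-w\|\le\min\{\dd_1,1/j\}$ and $r_n^j>\gamma_nr_0^j$ for $1\le n\le j$. In
particular $r_1^j>0$, so $r_0^j>0$ by Lemma~\ref{l:step}. Lemma~\ref{l:tan} now
produces a tangent sequence with $\wt r_n\ge\gamma_n$ for all $n\ge1$. This
contradiction proves the claim.

In case \ref{c:iff}, set $\kappa:=2^{-1/N}$. Shrink $\dd$ so that $5^N\dd\le\dd_1$. By
the claim, \eqref{e:crude} and Lemma~\ref{l:step}, in both cases
\begin{equation}\label{e:window}
x_0\in\ball_\dd(w)\quad\Longrightarrow\quad
\begin{cases}
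r_n\le\kappa^nr_0&\text{for some }n\in\{1,\dots,N\},\\
r_n\le\Gamma^Nr_0&\text{for all }n\in\{0,\dots,N\}.
\end{cases}
\end{equation}
Put $C:=(\Gamma/\kappa)^N$, and let $\big(1+\frac{4C}{1-\kappa}\big)\|x_0-w\|\le\dd$.
We construct indices $0=n_0<n_1<\cdots$ such that $r_{n_k}\le\kappa^{n_k}r_0$, and
$r_n\le C\kappa^nr_0$ for all $n<n_k$. Given $n_k$, the bound $r_0\le4\|x_0-w\|$
yields
\[
\|x_{n_k}-w\|\le\|x_0-w\|+\tfrac{C}{1-\kappa}\,r_0\le\dd.
\]
So \eqref{e:window} applies to the sequence started at $x_{n_k}$. It gives
$n_{k+1}\in(n_k,n_k+N]$ with $r_{n_{k+1}}\le\kappa^{n_{k+1}}r_0$. It also gives
$r_n\le\Gamma^N\kappa^{n_k}r_0\le C\kappa^nr_0$ for $n_k\le n<n_{k+1}$. This proves
\eqref{e:unif}.

\ref{c:lim}: Summing \eqref{e:unif} shows that $\ox$ exists and gives the bound on
$\|x_n-\ox\|$. It also shows that the whole sequence lies in $\ball_{\dd_1}(w)$ when
$x_0$ is close enough to $w$. Let $c$ be a cluster point of $(a_n)$, and put
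$v:=\ox-c$. Since $\|a_n-b_n\|\to0$, we have $c\in A\cap B\cap\ball_{2\dd_1}(w)$.
Moreover $\|v\|\le\dd_1$, and $\Pi_cv=0$ by Lemma~\ref{l:step}.

All projections of $c\pm v$ onto $A$ or $B$ lie in $\ball_{6\dd_1}(w)$. Thus
\eqref{e:proj2} with $y=s'=c$ and $z=0$ gives $P_A(c\pm v)=P_B(c\pm v)=\{c\}$. Hence
$P_A\ox=P_B\ox=\{c\}$ and $T\ox=\{\ox\}$. The same inequality with $z=x_n-\ox$ gives
the bound on $\|a_n-c\|$.
\end{proof}

%=====================================================================
\section{Main results}\label{s:main}

We now check the criterion in three settings.

\subsection{DR under joint star-regularity}

\begin{theorem}[main result 1]\label{t:m1}
Let $A$ and $B$ be closed, and let $M$ be a $C^{1,1}$ manifold that contains $A\cup B$
near $w\in A\cap B$. Suppose that $\{A,B\}$ is $M$-regular and jointly star-regular at
$w$. Then there are $\dd>0$, $C\ge0$ and $\kappa\in(0,1)$ such that every DR sequence
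with $x_0\in\ball_\dd(w)$ converges to a fixed point $\ox$ of $T$, with
\begin{equation}
\forall n\in\NN:\quad\|x_n-\ox\|\le C\kappa^n\|x_1-x_0\|.
\end{equation}
Moreover, $P_A\ox=P_B\ox$ is a single point of $A\cap B$, and $(a_n)$ converges to it
with the same $R$-linear rate. If $M=X$, then $\ox\in A\cap B$.
\end{theorem}

\begin{proof}
Let $(\wt x_n)$ be a tangent sequence. By Lemma~\ref{l:tan}, it is a DR sequence for a
blow-up pair $(D,E)$. Let $c$ be a common star center of $D$ and $E$.

If $S\in\{D,E\}$ and $s\in P_Sx$, then $s$ is also nearest to $x$ in the segment
$[s,c]\subseteq S$. Hence $\scal{x-s}{c-s}\le0$, and
\[
\|2s-x-c\|^2=\|x-c\|^2+4\scal{x-s}{c-s}\le\|x-c\|^2.
\]
Applying this twice shows that $y_n:=2\wt b_n-(2\wt a_n-\wt x_n)$ satisfies
$\|y_n-c\|\le\|\wt x_n-c\|$. Since $\wt x_{n+1}=\frac12(\wt x_n+y_n)$, the
parallelogram law gives
\[
\|\wt x_{n+1}-c\|^2+\wt r_n^{\,2}
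=\tfrac12\big(\|\wt x_n-c\|^2+\|y_n-c\|^2\big)\le\|\wt x_n-c\|^2.
\]
So $\sum_n\wt r_n^{\,2}<\infty$. Now apply parts \ref{c:iff} and \ref{c:lim} of
Theorem~\ref{t:crit}.
\end{proof}

\begin{corollary}\label{c:main}
The conclusion of Theorem~\ref{t:m1} holds in each of the following cases.
\begin{enumerate}
\item\label{k:super} $A$ and $B$ are superregular at $w$, and $\{A,B\}$ is $M$-regular
at $w$.
\item\label{k:con} Each of $A$ and $B$ is conical or superregular at each of its points
in a neighborhood of $w$, and \eqref{e:clarke} holds.
\item\label{k:union} $A$ and $B$ are finite unions as in
Proposition~\ref{p:suff}\ref{p:union}, and $\{A,B\}$ is $M$-regular at $w$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:m1} with Proposition~\ref{p:suff}. In case \ref{k:con}, both
sets are star-regular at $w$ by Lemma~\ref{l:blow}\ref{l:conv} and
Proposition~\ref{p:conical}.
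\end{proof}

\begin{remark}[the affine case]\label{r:phan}
Let $M=L=\aff(A\cup B)$. Phan's affine reduction \cite[Theorem~3.3]{Phan16}, valid for
all closed sets, states that $(P_Lx_n)$ is a DR sequence and that $x_n-P_Lx_n$ is
constant. So it suffices in Theorem~\ref{t:m1} that $P_Lx_0$ be close to $w$. With
this observation, Corollary~\ref{c:main}\ref{k:super} contains
\cite[Theorems~4.3 and~4.7]{Phan16}.
\end{remark}

\subsection{The rate for superregular sets}

Define
\[
\oth:=\max\menge{\scal{u}{-v}}{u\in N_A(w)\cap\TM_w,\ v\in N_B(w)\cap\TM_w,\
\|u\|\le1,\ \|v\|\le1}.
\]
By compactness, $M$-regularity at $w$ is equivalent to $\oth<1$. The function $V_n$ in
the next proof is adapted from the classical Lyapunov function of ADMM
\cite[Appendix~A]{Boyd11}.

\begin{theorem}[main result 2]\label{t:m2}
Suppose that $A$ and $B$ are superregular and that $\{A,B\}$ is $M$-regular at $w$.
Then the conclusion of Theorem~\ref{t:m1} holds for every $\kappa$ with
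$(2-\oth^{\,2})^{-1/2}<\kappa<1$.
\end{theorem}

\begin{proof}
Put $\sigma:=(1-\oth^{\,2})^{1/2}$. Take a tangent sequence and its blow-up pair
$(D,E)$. We drop the tildes and work inside the space $\TM_w$, which contains all the
data. The sets $D$ and $E$ are convex by Lemma~\ref{l:blow}\ref{l:conv}, and
$F:=D\cap E\neq\varnothing$ by Proposition~\ref{p:suff}. By
Lemma~\ref{l:blow}\ref{l:rec}, every normal $u$ to $D$ lies in
$\TC{A}(w)^\circ=N_A(w)$. Likewise, every normal $v$ to $E$ lies in $N_B(w)$. For any
two such normals,
\begin{equation}\label{e:sin}
\|u+v\|^2\ge\|u\|^2-2\oth\|u\|\,\|v\|+\|v\|^2\ge\sigma^2\max\{\|u\|^2,\|v\|^2\}.
\end{equation}

Let $a\in D$ and $c:=P_Fa$. By \eqref{e:sin} and Fact~\ref{f:rw}\ref{f:sum},
$a-c=u+v$ with $u\in N_D(c)$ and $v\in N_E(c)$. Then
\[
\|a-c\|^2\le\scal{v}{a-c}\le\scal{v}{a-P_Ea}\le\sigma^{-1}\|a-c\|\,d_E(a).
\]
Hence
\begin{equation}\label{e:eb}
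\forall a\in D:\quad\sigma\,d_F(a)\le d_E(a).
\end{equation}

Define $V_n:=\big(d_F^2(a_n)+\|p_n\|^2\big)^{1/2}$, and now let $c:=P_Fa_n$. By
\eqref{e:step}, we may set
\[
y:=a_{n+1}-b_n=p_n-p_{n+1},\qquad z:=a_{n+1}-a_n=q_n-p_{n+1}.
\]
Substituting $a_n=a_{n+1}-z$ and $p_n=p_{n+1}+y$, we obtain
\begin{align*}
V_n^2-\|a_{n+1}-c\|^2-\|p_{n+1}\|^2
&=\|y\|^2+\|z\|^2-2\scal{z}{a_{n+1}-c}+2\scal{y}{p_{n+1}}\\
&=\|y\|^2+\|z\|^2-2\scal{y}{z}+2\scal{q_n}{c-b_n}+2\scal{p_{n+1}}{a_{n+1}-c}.
\end{align*}
The last three terms are nonnegative. Indeed, $N_D$ is monotone, $-q_n\in N_E(b_n)$,
and $p_{n+1}\in N_D(a_{n+1})$. Also
$\|y\|\ge d_E(a_{n+1})\ge\sigma d_F(a_{n+1})$ by \eqref{e:eb}, and
$\|z\|\ge\sigma\|p_{n+1}\|$ by \eqref{e:sin}. Therefore
$V_n^2\ge(1+\sigma^2)V_{n+1}^2$.

Finally, $\|q_n\|=d_E(a_n-p_n)\le d_F(a_n)+\|p_n\|$. So
$r_n\le3V_n\le3(1+\sigma^2)^{-n/2}V_0$, which is less than $\kappa^n$ for large $n$.
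Apply parts \ref{c:rate} and \ref{c:lim} of Theorem~\ref{t:crit}.
\end{proof}

\begin{remark}[rate of convergence]\label{r:rate}
The rate in \cite[Remark~4.4]{Phan16} satisfies $\kappa^2\ge1-(1-\oth)/(5\mu^2)$,
where $\mu\ge1$ is a linear regularity modulus. Our bound does not involve $\mu$, and
it is smaller, since $(2-\oth^{\,2})^{-1}\le1-(1-\oth)/2$. For the two strips in
\cite[Example~5.1]{Phan16}, where $\oth\le1/\sqrt2$, the local rate drops from about
$0.996$ to $0.817$.

Two lines in the plane have rate exactly $\oth$ \cite{BBNPW14}, and
$(2-\oth^{\,2})^{-1}-\oth^{\,2}\le(1-\oth^{\,2})^2$. So among bounds that depend only
on $\oth$, ours is optimal to first order as $\oth\to1$.
\end{remark}

\subsection{DR with one arbitrary set}

The criterion also applies when there is no star center. The monotonicity of the
heights $\alpha_n$ below is in the spirit of the global analysis of DR with a
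half-space in \cite{ABT16}.

\begin{theorem}[main result 3]\label{t:m3}
Let $A$ be any closed set. Suppose that $N_B(w)\subseteq\RR_+e$ for a unit vector $e$,
and that $N_A(w)\cap(-N_B(w))=\{0\}$. Then the conclusion of Theorem~\ref{t:m1} holds
with $M=X$.
\end{theorem}

\begin{proof}
Take a tangent sequence with blow-up pair $(D,E)$, and drop the tildes. Since $M=X$,
each $p_n$ is a limit of proximal normals to $A$ at points tending to $w$. So
$p_n\in N_A(w)$. By Fact~\ref{f:rw}\ref{f:polar} and Lemma~\ref{l:blow}\ref{l:rec},
$E=\menge{y}{\scal{e}{y}\le\beta}$ for some $\beta\in\RR\cup\{+\infty\}$, and $E=X$ if
$N_B(w)=\{0\}$. Put $\alpha_n:=\scal{e}{a_n}$. Then $q_n=-Q_ne$, where
$Q_n:=(\alpha_n-\scal{e}{p_n}-\beta)^+$. By \eqref{e:step},
$\|p_{n+1}\|=d_D(a_n+q_n)\le Q_n$. Hence $r_{n+1}\le Q_n+Q_{n+1}$, and by
Theorem~\ref{t:crit} it suffices to show that $Q_n\to0$.

This is clear if $E=X$. Otherwise $N_B(w)=\RR_+e$, so $-e\notin N_A(w)$. There is then
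$\theta\in[0,1)$ with $-\scal{e}{p}\le\theta\|p\|$ for all $p\in N_A(w)$. From
$a_{n+1}=a_n+q_n-p_{n+1}$ we get
\[
\alpha_{n+1}\le\alpha_n-(1-\theta)Q_n
\quad\text{and}\quad
Q_{n+1}\le(\alpha_{n+1}-\beta+\theta Q_n)^+.
\]
If $\alpha_n\ge\beta$ for all $n$, the first inequality gives $\sum_nQ_n<\infty$. If
not, then $\alpha_n<\beta$ for all large $n$, and the second inequality gives
$Q_{n+1}\le\theta Q_n$ for these $n$. In both cases $Q_n\to0$.
\end{proof}

%=====================================================================
\section{Remarks and examples}\label{s:ex}

We first give three applications of Corollary~\ref{c:main}\ref{k:con}.

\begin{example}[disjunctive constraints]\label{ex:disj}
Near $w$, let $A=G^{-1}(P)$. Here $P\subseteq\RR^m$ is a finite union of polyhedra,
and $G$ is a $C^1$ map with $G'(w)$ onto. This includes nonlinear complementarity and
cardinality constraints. For $a\in A$ near $w$, the set $P-G(a)$ agrees near $0$ with
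a closed cone. So the chart $y\mapsto\big(G(y)-G(a),\,P_{\ker G'(a)}(y-a)\big)$ shows
that $A$ is conical at $a$. By \eqref{e:lin}, $\ker G'(w)\subseteq\TC{A}(w)$.

If $B$ has the same form, with a map $H$ in place of $G$, then DR converges locally
with $R$-linear rate as soon as $\TM_w\subseteq\ker G'(w)+\ker H'(w)$.
\end{example}

\begin{example}[neither hypothesis of \cite{Phan16} holds]\label{ex:sphere}
Let $M$ be the unit sphere of $\RR^d$, and let $k<d$. Let $A$ consist of the unit
vectors with at most $k$ nonzero entries, and let $B:=M\cap V$ for a subspace $V$.
Suppose that $w\in A\cap B$ has support $J$, with $|J|<k$ and $\RR^J+V=\RR^d$.

Example~\ref{ex:disj} applies with $G(y)=(\|y\|^2-1,\,y_{J^c})$ and
$H(y)=(\|y\|^2-1,\,P_{V^\perp}y)$. Indeed, $w\in\RR^J\cap V$ implies
$(\RR^J\cap w^\perp)+(V\cap w^\perp)=w^\perp=\TM_w$. So DR converges locally with
$R$-linear rate. However, $A$ has a nonconvex blow-up at $w$, so it is not
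superregular there. Affine-hull regularity fails as well, since
$\aff(A\cup B)=\RR^d$ and $w\in N_A(w)\cap(-N_B(w))$.
\end{example}

\begin{example}[rank constraints]\label{ex:rank}
Let $X=\RR^{m\times n}$ and $A:=\menge{Y}{\rank Y\le r}$, where $r<\min\{m,n\}$. Let
$W\in A$ have rank $k$. In suitable orthonormal bases, $W$ has an invertible
$k\times k$ block $W_{11}$ and is zero elsewhere. The map
\[
\Phi(Y):=\big(Y_{11}-W_{11},\ Y_{12},\ Y_{21},\ Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\big)
\]
has $\Phi'(W)=\Id$. It carries $A$ near $W$ onto the cone
$\menge{Z}{\rank Z_{22}\le r-k}$. So $A$ is conical at every point, although it is not
superregular where $k<r$. By \eqref{e:lin}, $\TC{A}(W)$ contains $\{Z_{22}=0\}$, the
tangent space at $W$ of the manifold $\mathcal R_k$ of matrices of rank $k$.

Let $B:=H^{-1}(h)$, where $H\colon X\to\RR^p$ is $C^\infty$. By Sard's theorem, almost
every $h$ is a regular value of $H|_{\mathcal R_k}$ for all $k\le r$. For such $h$ and
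any $W\in A\cap B$, the map $H'(W)$ is onto and $\{Z_{22}=0\}+\ker H'(W)=X$. Thus
\eqref{e:clarke} holds with $M=X$. Hence, \emph{for almost every $h$, DR converges
locally with $R$-linear rate at every point of $A\cap B$.}
\end{example}

The last three examples show that the hypotheses are needed.

\begin{example}[star-regularity cannot be omitted]\label{ex:par}
In $\RR^2$, first take $A:=\RR\times\{0\}$ and
$B_0:=\menge{(\xi,\eta)}{\xi-\eta\in\{-2,3\}}$. The point $(0,1)$ is reflected by $A$
to $(0,-1)$, whose projection onto $B_0$ is $(1,-2)$. So $T(0,1)=(1,-1)$. The point
$(1,-1)$ is reflected to $(1,1)$, whose projection is $(0,2)$. So $T(1,-1)=(0,1)$.
Both reflected points lie between the two lines of $B_0$.

Now let $B:=\menge{(\xi,\eta)}{\xi-\eta\in\{0,1,\frac12,\frac14,\dots\}}$ and $w:=0$.
For $j\geq1$, the similarity $y\mapsto\frac{2^{-j}}5\big(y+(7,0)\big)$ preserves $A$
and maps $B_0$ onto two consecutive lines of $B$. Hence DR has $2$-cycles arbitrarily
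close to $w$. Yet $A$ is a line, and \eqref{e:clarke} holds with $M=\RR^2$ because
$\RR(1,1)\subseteq\TC{B}(0)$.
\end{example}

\begin{example}[the star center must be common]\label{ex:planes}
DR for a line and two crossing lines was studied in \cite{GR19}; we use one such
configuration. In $\RR^2$, let $A_0:=\{\eta=-10\}$ and
$B_0:=\{\xi=\eta\}\cup\{\xi=2\eta\}$. Put $y_0:=(-14,-8)$ and $y_1:=(-13,-11)$. Their
reflections in $A_0$ are $(-14,-12)$ and $(-13,-9)$. The unique projections of these
onto $B_0$ are $(-13,-13)$ and $(-14,-7)$. So $Ty_0=y_1$ and $Ty_1=y_0$.

Let $\chi$ be a $C^\infty$ function that equals $1$ on $[-\frac18,\frac18]$ and
vanishes outside $(-\frac14,\frac14)$. Put $h_j:=2^{-j^2}$ and
$h(\zeta):=\sum_{j\ge3}h_j\,\chi(2^j\zeta-1)$. Then $h$ is $C^\infty$, with
$h(0)=h'(0)=0$, and $h(\zeta)=h_j$ for $|\zeta-2^{-j}|\le2^{-j-3}$. In $\RR^3$, let
\[
A:=\menge{(\xi,\eta,\zeta)}{\eta=-10h(\zeta)},\qquad B:=B_0\times\RR,\qquad w:=0.
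\]
The points $(h_jy_0,2^{-j})$ and $(h_jy_1,2^{-j})$ are within $2h_j<2^{-j-3}$ of $A$.
So they are projected onto the flat piece of $A$ around $\zeta=2^{-j}$. They therefore
form $2$-cycles, and these tend to $w$.

Here $A$ is a smooth surface and $B$ is a union of two planes, so both sets are
star-regular at $w$. The system is strongly regular, since $N_A(0)=\RR(0,1,0)$ and
$N_B(0)=\RR(1,-1,0)\cup\RR(1,-2,0)$. Thus \eqref{e:clarke} cannot be weakened to
$M$-regularity in Corollary~\ref{c:main}\ref{k:con}. Nor can the linear regularity of
subfamilies be dropped in Corollary~\ref{c:main}\ref{k:union}.
\end{example}

\begin{example}[$C^{1,1}$ cannot be lowered to $C^{1,\alpha}$]\label{ex:holder}
Let $0<\alpha<1$. In $\RR^3$, take
\[
A:=\menge{(t,0,-|t|^{1+\alpha})}{t\in\RR},\qquad B:=\{0\}\times\RR\times\{0\},
\qquad w:=0.
\]
These $C^1$ curves are superregular. They cross at a right angle inside the
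$C^{1,\alpha}$ surface $M:=\{\zeta=-|\xi|^{1+\alpha}\}$, so the system is $M$-regular.

Start at any point $(\xi_0,0,\zeta_0)$ with $\xi_0,\zeta_0>0$, and suppose that
$x_n=(\xi_n,0,\zeta_n)$ with $\xi_n,\zeta_n>0$. Then $b_n=0$, so $x_{n+1}=x_n-a_n$.
The point $a_n$ is the projection of $x_n$ onto the convex set
$\{\eta=0,\ \zeta\le-|\xi|^{1+\alpha}\}$. Thus $a_n=(t_n,0,-t_n^{1+\alpha})$ with
$t_n>0$, and $x_n-a_n$ is a positive multiple of $((1+\alpha)t_n^\alpha,0,1)$. This
gives
\[
\zeta_{n+1}=\zeta_n+t_n^{1+\alpha},\qquad
\xi_{n+1}=\xi_n-t_n=(1+\alpha)\,t_n^\alpha\,\zeta_{n+1}>0.
\]
Hence $\sum_nt_n\le\xi_0$, the sequence $(\zeta_n)$ converges, and $\xi_n\to0$. But
$t_n/\xi_{n+1}\le t_n^{1-\alpha}/\zeta_0\to0$, so $\xi_{n+1}/\xi_n\to1$. The
convergence is not $R$-linear.
\end{example}

%=====================================================================
\begin{thebibliography}{99}\small

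\bibitem{AC13} F.~Andersson and M.~Carlsson, Alternating projections on nontangential
manifolds, \emph{Constr. Approx.} {\bf 38} (2013), 489--525.

\bibitem{ABT16} F.J.~Arag\'on Artacho, J.M.~Borwein, and M.K.~Tam, Global behavior of
the Douglas--Rachford method for a nonconvex feasibility problem,
\emph{J. Global Optim.} {\bf 65} (2016), 309--327.

\bibitem{BBNPW14} H.H.~Bauschke, J.Y.~Bello Cruz, T.T.A.~Nghia, H.M.~Phan, and X.~Wang,
The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the
cosine of the Friedrichs angle, \emph{J. Approx. Theory} {\bf 185} (2014), 63--79.

\bibitem{BN14} H.H.~Bauschke and D.~Noll, On the local convergence of the
Douglas--Rachford algorithm, \emph{Arch. Math.} {\bf 102} (2014), 589--600.

\bibitem{Boyd11} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, Distributed
optimization and statistical learning via the alternating direction method of
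multipliers, \emph{Found. Trends Mach. Learn.} {\bf 3} (2011), 1--122.

\bibitem{CLSW98} F.H.~Clarke, Yu.S.~Ledyaev, R.J.~Stern, and P.R.~Wolenski,
\emph{Nonsmooth Analysis and Control Theory}, Springer (1998).

\bibitem{DP18} M.N.~Dao and H.M.~Phan, Linear convergence of the generalized
Douglas--Rachford algorithm for feasibility problems, \emph{J. Global Optim.} {\bf 72}
(2018), 443--474.

\bibitem{DP19} M.N.~Dao and H.M.~Phan, Linear convergence of projection algorithms,
\emph{Math. Oper. Res.} {\bf 44} (2019), 715--738.

\bibitem{DIL15} D.~Drusvyatskiy, A.D.~Ioffe, and A.S.~Lewis, Transversality and
alternating projections for nonconvex sets, \emph{Found. Comput. Math.} {\bf 15}
(2015), 1637--1651.

\bibitem{GR19} O.~Giladi and B.S.~R\"uffer, A Lyapunov function construction for a
non-convex Douglas--Rachford iteration, \emph{J. Optim. Theory Appl.} {\bf 180} (2019),
729--750.

\bibitem{HL13} R.~Hesse and D.R.~Luke, Nonconvex notions of regularity and convergence
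of fundamental algorithms for feasibility problems, \emph{SIAM J. Optim.} {\bf 23}
(2013), 2397--2419.

\bibitem{HLN14} R.~Hesse, D.R.~Luke, and P.~Neumann, Alternating projections and
Douglas--Rachford for sparse affine feasibility, \emph{IEEE Trans. Signal Process.}
{\bf 62} (2014), 4868--4881.

\bibitem{LLM09} A.S.~Lewis, D.R.~Luke, and J.~Malick, Local linear convergence for
alternating and averaged nonconvex projections, \emph{Found. Comput. Math.} {\bf 9}
(2009), 485--513.

\bibitem{LYCM26} H.~Lin, J.~Yang, S.~Chen, and S.~Ma, Fixed-parameter ADMM for
nonconvex nonsmooth optimization, arXiv:2612.33172 (2026).

\bibitem{LM79} P.-L.~Lions and B.~Mercier, Splitting algorithms for the sum of two
nonlinear operators, \emph{SIAM J. Numer. Anal.} {\bf 16} (1979), 964--979.

\bibitem{LTT18} D.R.~Luke, N.H.~Thao, and M.K.~Tam, Quantitative convergence analysis
of iterated expansive, set-valued mappings, \emph{Math. Oper. Res.} {\bf 43} (2018),
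1143--1176.

\bibitem{PVZ21} J.~Pe\~na, J.C.~Vera, and L.F.~Zuluaga, Linear convergence of the
Douglas--Rachford algorithm via a generic error bound condition, arXiv:2111.06071
(2021).

\bibitem{Phan16} H.M.~Phan, Linear convergence of the Douglas--Rachford method for two
closed sets, \emph{Optimization} {\bf 65} (2016), 369--385; arXiv:1401.6509.

\bibitem{RW98} R.T.~Rockafellar and R.J-B.~Wets, \emph{Variational Analysis}, Springer
(1998).

\end{thebibliography}

\end{document}
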